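\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\lin}{\operatorname{lin}}
\newcommand{\ratio}{\operatorname{ratio}}
\newcommand{\nn}{\mathbb{R}_{\ge 0}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Online Covering Problems That Are Easy for Every Linear Objective\\
and Hard for a Convex One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online covering with row sparsity $d$ has competitive ratio $\Theta(\log d)$ for
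linear objectives, and $\Theta(p\log d)^p$ for convex objectives with monotone
gradient and growth $p$. Grigorescu, Lin and Song take learning-augmented
covering from linear to convex objectives by reworking the primal-dual method,
although for packing they use an online algorithm as a black box. We ask whether
the step from linear to convex can itself be made in a black-box way. If a
covering problem is $\alpha$-competitive for \emph{every} linear objective, is
it $O(p\alpha)^p$-competitive for convex ones?

The answer is no. For every $p>1$ we construct a problem that is
$12$-competitive for every linear objective, yet has ratio $\Omega(p\log d)^p$
for an objective $\|Bx\|_p^p$. This is the largest possible order. We also
determine exactly which values of $\alpha$ give a bound independent of the
problem. If $\alpha=1$, the greedy algorithm is $p^p$-competitive. For every
$\alpha>1$ there is no such bound, even for quadratic objectives.
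\end{abstract}

\section{Introduction}

In an online covering problem, constraints arrive over time, and an algorithm
must satisfy them by raising variables that it can never lower. With a linear
objective and at most $d$ variables per constraint, the optimal competitive ratio
is $\Theta(\log d)$~\cite{AAA09,BN09,ABC16}. Particular problems, such as ski
rental, often admit constant ratios, and much of the literature is devoted to
finding them.

In several settings, an algorithm for linear objectives is all one needs for
convex ones. Offline, this follows from the ellipsoid method~\cite{GLS81}. In
regret minimization, one passes gradients to a linear learner~\cite{Zin03}. In
online load balancing and generalized network design with costs of degree $p$,
a $\tau$-approximate linear oracle for each request gives ratio
$O(p\tau)^p$~\cite{AAG95,LLN26}.

\paragraph{Online covering with convex objectives.}
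Azar et al.~\cite{ABC16} obtain ratio $O(p\log d)^p$ for convex covering.
Grigorescu, Lin and Song~\cite{GLS24} build on that algorithm to extend
learning-augmented linear covering~\cite{BMS20,GLSSZ22} to convex objectives.
Their packing framework accepts any online algorithm as a subroutine, so it
inherits every problem-specific improvement. Their covering framework is a new
primal-dual algorithm, and its robustness depends on $\log d$ however easy the
problem is.

Their work asks when a black box suffices for adding advice. It suggests a second
question, about the other step they take:
\begin{center}
\emph{Can the algorithms for the linear versions of a covering problem\\
serve as the black box for its convex version?}
\end{center}
The form of the bound $O(p\log d)^p$ invites the guess that $\log d$ can be
replaced by the linear ratio of the problem at hand. To our knowledge, this
question has not been studied.

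\paragraph{Our contributions at a glance.}
We show that the guess fails completely: a problem with constant linear ratio can
be as hard, for a convex objective, as the hardest problems of its sparsity. Even
linear ratio $1+\eps$ gives no bound independent of the problem, whereas linear
ratio exactly $1$ does. The lower bounds hold for all online algorithms, so they
do not depend on how a black-box reduction is formalized.

\paragraph{Organization.}
Sections~\ref{sec:prelim}--\ref{sec:prior} give definitions, results and related
work. Section~\ref{sec:free} introduces our main gadget and proves a first
separation. Section~\ref{sec:main} proves the tight separation.
Section~\ref{sec:threshold} treats linear ratios equal or close to $1$.
Section~\ref{sec:appl} gives applications, and Section~\ref{sec:concl} lists open
questions.

\subsection{Preliminaries}\label{sec:prelim}

Vectors are compared coordinatewise, and $x(A)=\sum_{j\in A}x_j$. We use the
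convention that $a\ln(b/a)=0$ when $a=0$, and the log-sum inequality
$\sum_i a_i\ln(b_i/a_i)\le(\sum_i a_i)\ln(\sum_i b_i/\sum_i a_i)$.

\paragraph{Covering problems.}
A \emph{row} is a constraint $a\cdot x\ge b$ with $0\ne a\in\nn^n$ and $b>0$. A
\emph{request} is a finite set of rows. A \emph{covering problem} $\cP$ is a set
of finite request sequences, called inputs, that is closed under taking prefixes.
Its \emph{sparsity} is the largest number of nonzero coefficients in a row. We
consider two kinds of problems.
\begin{itemize}
\item $\cP$ is \emph{single-row} if every request is one row. Its inputs are then
instances of the model in~\cite{ABC16,GLS24}.
\item $\cP$ is \emph{free} if it consists of all sequences over a finite list of
requests. Any of the requests may then arrive, in any order.
\end{itemize}

\paragraph{Competitive ratios.}
An online algorithm knows $\cP$ and the objective $f$. It maintains a
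nondecreasing vector $x\ge0$ that satisfies all rows received so far. It is
\emph{$\rho$-competitive} if $f(x)\le\rho\cdot\opt$ on every input, where $\opt$
is the least cost of a feasible vector. Let $\ratio(\cP,f)$ be the infimum of such
$\rho$. The \emph{linear ratio} of $\cP$ is
\[
\lin(\cP)=\sup_{c\in\mathbb{R}^n_{>0}}\ratio(\cP,\;x\mapsto c\cdot x).
\]
We call $c_j$ the \emph{price} of variable $j$. For convex $f$, a randomized
algorithm can be replaced by its expectation at no extra cost. We therefore
consider only deterministic algorithms.

\paragraph{Convex objectives.}
Call $f$ \emph{$p$-admissible} if it satisfies the assumptions
of~\cite{ABC16,GLS24}: it is convex, monotone and differentiable, $f(0)=0$, the
gradient $\nabla f$ is monotone, and $x\cdot\nabla f(x)\le pf(x)$. The last
condition implies $f(sx)\le s^pf(x)$ for $s\ge1$. Linear objectives are
$1$-admissible, and $\|Bx\|_p^p$ is $p$-admissible for every nonnegative matrix
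$B$.

\begin{fact}[\cite{ABC16}]\label{fact:azar}
For every $p$-admissible objective and $d\ge2$, there is an
$O(p\log d)^p$-competitive algorithm for all sequences of rows of sparsity at
most $d$.
\end{fact}

Our lower bounds have the following form, which implies $\ratio(\cP,f)\ge R^p$.

\begin{definition}
A problem $\cP$ is \emph{$R$-hard} for $f(x)=\|Bx\|_p^p$, where $B\ge0$, if it has
a set of \emph{hard inputs}, each with $\opt\le1$, such that every online
algorithm for these inputs pays at least $R^p$ on one of them.
\end{definition}

\subsection{Our Contributions}

Throughout, $p>1$ is fixed and $d$ is sufficiently large.

\subsubsection{A Tight Separation}

\begin{theorem}[Informal]\label{thm:inf-main}
There is a single-row problem of sparsity $d$ that is $12$-competitive for every
linear objective, but has ratio $\Omega(p\log d)^p$ for an objective
$\|Bx\|_p^p$.
\end{theorem}

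The precise statement is Theorem~\ref{thm:main}. The bound matches
Fact~\ref{fact:azar}, so a constant linear ratio does not improve the worst case
at all, apart from the constant inside the power.

The proof has two ideas. First, every history of the input gets a shortcut
through a shared pool of variables. A convex objective can make all shortcuts
expensive at once. A linear objective can close only a few of them without
raising $\opt$, so its prices tell the algorithm which few futures matter. Second,
we build a problem that is hard in general but has constant ratio when few
futures matter. It runs the classical hard instance at many time scales and
combines them by a geometric mean.

\subsubsection{Which Linear Ratios Lift?}

\begin{theorem}[Informal]\label{thm:inf-threshold}
If $\lin(\cP)=1$, then $\ratio(\cP,f)\le p^p$ for every $p$-admissible $f$. For
every fixed $\eps>0$, there is a single-row problem with $\lin(\cP)\le1+\eps$ and
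ratio $(\log d)^{\Omega_\eps(p)}$ for an objective $\|Bx\|_p^p$.
\end{theorem}

See Theorem~\ref{thm:greedy} and Corollary~\ref{cor:eps}. Thus the convex ratio is
bounded over all problems of linear ratio at most $\alpha$ if and only if
$\alpha=1$.

\subsubsection{Requests in Arbitrary Order}

The problems above restrict the order of the rows. Large gaps remain without any
such restriction if a request may contain several rows.

\begin{theorem}[Informal]\label{thm:inf-free}
There is a free problem with linear ratio $O_p(\log\log d)$ and convex ratio
$\Omega(\log d)^p$. There are also free problems with linear ratio at most
$1+\eps$ and arbitrarily large convex ratio.
\end{theorem}

See Theorem~\ref{thm:free} and Corollary~\ref{cor:eps}. We do not settle the
question for problems that are both free and single-row.

\subsection{Additional Prior Works}\label{sec:prior}

\paragraph{Convex covering.}
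Lower bounds matching Fact~\ref{fact:azar} go back to~\cite{ABFP13,ACP14}. They
combine a hard instance for load balancing with a hard instance for linear
covering. We borrow this combination to obtain our factor $p$. Their instances
are already hard for linear objectives, and so give no separation. Later work
treats sums of norms, other classes of norms and integral
solutions~\cite{SN20,KMS24,KMPS25,KMPS26}. Its guarantees depend on size
parameters and on the objective, and not on the linear ratio of the problem.

\paragraph{Black-box methods.}
Advice can be added to linear covering algorithms in a black-box way, both for
predicted solutions (a rule of Levin, reported in~\cite{GLSSZ22}) and for
predicted requests~\cite{ASV25}. The closest results on changing the objective are
the greedy algorithms of~\cite{AAG95,LLN26}. There the loads of different requests
add up, whereas in covering one purchase can serve many requests.
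Theorem~\ref{thm:greedy} extends the greedy analysis to all covering problems of
linear ratio $1$. Our constructions also use the polynomial designs of Nisan and
Wigderson~\cite{NW94}, the halving algorithm~\cite{Lit88}, and the integral
estimate behind Carleman's inequality.

\section{An Exponential Separation for Free Problems}\label{sec:free}

We begin with the gadget used in both constructions. Let $Q$ be a prime,
$\Delta\ge1$ an integer and $\Lambda\ge1$. Take a set of at most $2^{\Delta+1}$
\emph{labels}, and assign them distinct polynomials of degree at most $\Delta$
over $\mathbb{F}_Q$. Let $C(\sigma)\subseteq\mathbb{F}_Q^2$ be the graph of the
polynomial of label $\sigma$. Each graph has $Q$ points, and the graphs of two
labels share at most $\Delta$ points.

A \emph{pool} consists of variables $w_j$, $j\in\mathbb{F}_Q^2$. Its \emph{floor
rows} are $w_j\ge\omega$, and its \emph{penalty} is $\psi(w)$, where
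\[
\omega=\frac{2\Delta\Lambda}{Q^2},\qquad
\psi(w)=\frac1{Q^2}\sum_j\Big(\frac{w_j}{\omega}\Big)^p .
\]
At the floor, the penalty is $1$. Given prices $c$, the \emph{floor cost} is
$W=\omega\sum_jc_j$. A label $\sigma$ is \emph{blocked} if every variable of
$C(\sigma)$ has price greater than $W/\Lambda$.

\begin{lemma}\label{lem:pool}
\textup{(a)} For all prices, fewer than $Q$ labels are blocked.

\textup{(b)} If $\psi(w)\le F^p$, then $w(C(\sigma))\le2\Delta\Lambda FQ^{1/p-1}$
for every label $\sigma$.
\end{lemma}

\begin{proof}
(a) Fewer than $\Lambda/\omega=Q^2/(2\Delta)$ variables have price greater than
$W/\Lambda$. Let $N=\lceil Q/\Delta\rceil\le Q$. Since $(N-1)\Delta<Q$, the graphs
of any $N$ labels cover at least $NQ-\binom N2\Delta\ge NQ/2\ge Q^2/(2\Delta)$
points. So these labels cannot all be blocked.

(b) By H\"older's inequality,
$w(C(\sigma))\le Q^{1-1/p}\|w\|_p\le Q^{1-1/p}\,\omega Q^{2/p}F$.
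\end{proof}

Now take a complete binary tree of depth $h$. Write $u\preceq v$ if $u$ is an
ancestor of $v$ or equals $v$. Each leaf $\ell$ has a variable $x_\ell$. Each node
$u$ has its own pool $w^u$, whose labels are the nodes of the tree. We use
$\Delta=h$, $\Lambda=1$, and the least prime $Q$ with $Q^{1-1/p}\ge4(h+1)^5$. Let
$C_u(v)$ be the graph of label $v$ in the pool of $u$.

There is one request for each node $v$. It consists of the floor rows of the pools
of all $u\preceq v$, together with the \emph{main row}
\[
\sum_{\text{leaves }\ell\succeq v}x_\ell
\;+\;w\Big(\bigcup_{u\preceq u'\preceq v}C_u(u')\Big)\;\ge\;1 .
\]

\begin{theorem}\label{thm:free}
For fixed $p>1$ and large $h$, the free problem on these requests has sparsity at
most $2^{h+1}$ and linear ratio $O_p(\log h)$. It is $(h/8)$-hard for an objective
$\|Bx\|_p^p$.
\end{theorem}

The sparsity is at most $2^h+(h+1)^2Q$, and $Q=h^{O_p(1)}$. We prove the other two
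claims separately.

\paragraph{Linear objectives.}
Fix prices. Let $W_u$ be the floor cost of the pool of $u$, and let $\ell(v)$ be a
cheapest leaf below $v$. We \emph{thin} the main row of $v$ by keeping only the
following variables: its pool variables, the leaf $\ell(v)$, and the leaves
$\ell(v')$ for which $v'\succeq v$ is blocked in the pool of some $u\preceq v$. By
Lemma~\ref{lem:pool}(a), thinned rows have sparsity $h^{O_p(1)}$. Run the
algorithm of Fact~\ref{fact:azar} for the linear objective on the thinned rows and
the floor rows. Its solution satisfies the original rows. It remains to show that
thinning at most doubles the optimum.

Let $(x^*,w^*)$ be optimal for the original rows. Keep $w^*$. For each requested
$v$ with $c_{\ell(v)}\le W_v$, buy one unit of $\ell(v)$. This satisfies the
thinned row of $v$, and the total cost of these units is at most that of $w^*$.

Next consider a leaf $\ell$. Let $u$ be the first node on the path from the root
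to $\ell$ with $W_u<c_\ell$; if there is none, do nothing. Walk from $u$ towards
$\ell$ as long as the nodes are blocked in the pool of $u$.
\begin{itemize}
\item If this run of blocked nodes is nonempty and ends at $v'$, buy $x^*_\ell$
units of $\ell(v')$.
\item If the walk meets an unblocked node $u'$, buy $x^*_\ell$ units of a variable
of $C_u(u')$ with price at most $W_u$.
\end{itemize}
Each purchase costs at most $c_\ell x^*_\ell$, so the whole solution costs at most
$2\opt$.

Finally, let $v$ be requested with $c_{\ell(v)}>W_v$. For every leaf
$\ell\succeq v$, the node $u$ exists and satisfies $u\preceq v$. Either the blocked
run reaches $v$, or $u'\preceq v$. In both cases, one of the purchases for $\ell$
appears in the thinned row of $v$. Hence that row is satisfied.

\paragraph{A convex objective.}
Let $g=(\sum_\ell x_\ell)^p+\frac1{h+1}\sum_u\psi(w^u)$. The hard inputs request
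the nodes of a root-to-leaf path in order. One unit on the final leaf, together
with the floors, gives $g=2$.

Given an algorithm, always move to the child whose leaves currently hold less
mass. Suppose the algorithm ends with $g\le h^p$. Then every pool has
$\psi\le(h+1)^{2p}$ throughout. A main row involves at most $(h+1)^2$ graphs, so by
Lemma~\ref{lem:pool}(b) the pools contribute at most $2(h+1)^5Q^{1/p-1}\le1/2$ to
it. The leaves below each requested node therefore hold mass at least $1/2$, and
each move leaves mass at least $1/4$ behind. Thus $g\ge(h/4)^p$ in all cases, and
the problem is $(h/8)$-hard for $g/2$. \qed

\section{A Tight Separation for Single-Row Problems}\label{sec:main}

In Section~\ref{sec:free}, prices can block the shortcuts in a small subtree,
which is still somewhat hard. We now remove this effect by making any small set
of histories easy.

\begin{theorem}\label{thm:main}
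For every $p>1$ and all sufficiently large $d$, there is a finite single-row
problem $\cP$ of sparsity at most $d$ such that $\lin(\cP)\le12$ and $\cP$ is
$\frac{p\log_2d}{66}$-hard for an objective $\|Bx\|_p^p$.
\end{theorem}

Let $h=\lfloor\frac12\log_2d\rfloor$, and set
\[
M=\lceil e^p\rceil,\quad S=\lceil\ln^2h\rceil,\quad T=h^S,\quad
F=2MTph,\quad \eta=\frac1{4hF},\quad \delta=10^{-3}.
\]
All pools use $\Delta=2T$, $\Lambda=\eta^{-S}/\delta$, and the least prime $Q$ with
$Q^{1-1/p}\ge8h\Delta\Lambda F$. Then $Q>\Delta$ and $\ln Q=O_p(\ln^5h)$.

\paragraph{Stages and windows.}
There are $M$ \emph{machines}. A complete input consists of \emph{stages}
$M,M-1,\dots,1$, in this order, which use disjoint sets of variables. Stage $m$ has
a set $I_m$ of $m$ \emph{active} machines. After each stage, the adversary
deactivates one machine.

A stage has \emph{steps} $1,\dots,T$. For $0\le i\le S$, divide the steps into
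consecutive intervals of length $h^i$, the \emph{windows of scale $i$}. A window of
scale $i\ge1$ consists of $h$ windows of scale $i-1$, which we call its
\emph{levels}. A window of scale $0$ is a single step and counts as its own only
level. Each window has its own variables.
\begin{itemize}
\item A window $G$ of positive scale has a complete binary tree of depth $h$, one
\emph{ordinary} variable for each pair of a leaf and a machine, and an
\emph{anchor} variable $z_G$. A pointer starts at the root. After each level, the
adversary picks a bit that moves the pointer to a child.
\item A step has one ordinary variable for each machine, and a pool.
\end{itemize}
The \emph{history} $\sigma_t$ is the string of bits picked in the stage before step
$t$, with simultaneous bits ordered by scale. Its length is a strictly increasing
function of $t$ and is at most $2T$. The labels of the pool of step $t$ are the
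possible values of $\sigma_t$.

For $i\ge1$, let $G$ be the window of scale $i$ that contains $t$. Let $A_{t,i}$
consist of $z_G$ and the ordinary variables of $G$ whose leaf is below the pointer
and whose machine is active. Let $A_{t,0}$ consist of the ordinary variables of
step $t$ on active machines and the graph $C(\sigma_t)$ in its pool. We would like
step $t$ to require $\phi_t(x)\ge1$, where
\[
\phi_t(x)=\prod_{i=0}^S x(A_{t,i})^{1/(S+1)} .
\]

\paragraph{The rows.}
We express this requirement approximately by finitely many rows. A stage begins
with all its floor rows: those of the pools, and $z_G\ge\eta$ for each anchor.
They ensure that $x(A_{t,i})\ge\nu:=\min\{\eta,Q\omega\}$.

The geometric mean of a positive vector $v\in\mathbb{R}^{S+1}$ is the minimum of
$\pi\cdot v/(S+1)$ over positive $\pi$ with $\prod_i\pi_i=1$. The set of vectors
with all entries at least $\nu$ and geometric mean at most $1$ is compact. Hence a
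finite set $\Pi$ of such $\pi$ attains the minimum within a factor $1+\delta$ on
that set. We also put $\pi^*=h^{-S/(S+1)}(1,h,\dots,h)$ in $\Pi$.

Fix a finite sequence $\nu=b_0<b_1<\cdots$ that ends at $1$ and has
$b_r\le(1+\delta)b_{r-1}$. Step $t$ consists of \emph{batches} $r=1,2,\dots$. Batch
$r$ presents the following rows one at a time:
\begin{equation}\label{eq:rows}
\frac1{S+1}\sum_{i=0}^S\pi_i\,x(A_{t,i})\ge b_r\qquad(\pi\in\Pi).
\end{equation}
The problem $\cP$ consists of all prefixes of complete inputs. Its sparsity is at
most $M+Q+S(M2^h+1)\le4^h\le d$ for large $h$. Any row of step $t$ reveals the
active machines and, since $Q>\Delta$, the history $\sigma_t$.

\begin{lemma}\label{lem:rows}
If $\phi_t(x)\ge b_r$, then $x$ satisfies batch $r$ of step $t$. Conversely, once
this batch has begun, every feasible $x^*$ has $\phi_t(x^*)\ge b_r/(1+\delta)^2$.
\end{lemma}

\begin{proof}
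The first claim is the inequality of arithmetic and geometric means. For the
second, the floors give $\phi_t(x^*)\ge b_0$, which suffices if $r=1$. If $r>1$,
then batch $r-1$ is complete. By the choice of $\Pi$, either $\phi_t(x^*)>1$ or
$(1+\delta)\phi_t(x^*)\ge b_{r-1}$.
\end{proof}

\paragraph{Linear objectives.}
Fix prices $c$. Stages share no variables, so it suffices to be $12$-competitive on
every prefix of one stage.

Call a history blocked if it is blocked in the pool of its step. By
Lemma~\ref{lem:pool}(a), there are fewer than $TQ$ blocked histories, and the
algorithm can list them in advance. For a bit string $\sigma$, let $N(\sigma)$ count
the blocked histories that have $\sigma$ as a prefix. The \emph{forecast} from
$\sigma$ extends it to the end of the stage by repeatedly appending the bit that
maximizes $N$, with ties going to $0$. A \emph{mistake} is a bit of the adversary
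that differs from the forecast. The forecast changes only at mistakes.

Algorithm~\ref{alg:linear} uses the forecast to choose one target variable per
scale, and spends equally on the targets.

\begin{algorithm}[ht]
\caption{Step $t$ for a linear objective, after the floors have been bought}
\label{alg:linear}
\begin{algorithmic}[1]
\For{each scale $i$ whose current window begins a level at step $t$}
  \State Set the \emph{class} of the level to
  $k=\lfloor\log_2\min_{j\in A_{t,i}}c_j\rfloor$.
  \State The \emph{candidates} are the variables of $A_{t,i}$ with price below
  $2^{k+1}$.
  \State Choose as \emph{target} the candidate forecast to stay in the sets
  $A_{\cdot,i}$ longest (ties by a fixed order).
\EndFor
\If{$\sigma_t$ is not blocked}
  \State Buy $\eta^{-S}$ units of the cheapest variable of $C(\sigma_t)$.
  \label{line:shortcut}
\Else
  \State When batch $r$ begins, spend equally on the $S+1$ targets until
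  $\phi_t(x)\ge b_r$. \label{line:spend}
\EndIf
\end{algorithmic}
\end{algorithm}

Since every anchor is at least $\eta$, line~\ref{line:shortcut} gives
$\phi_t(x)\ge1$. So the solution is feasible by Lemma~\ref{lem:rows}. That line
costs at most $\eta^{-S}/\Lambda=\delta$ times the floor cost of the pool of step
$t$. The floors and line~\ref{line:shortcut} therefore cost at most
$(1+\delta)\opt$ in total.

It remains to bound line~\ref{line:spend}. Let $y_t$ be the amount it spends on
each target in step $t$. Write $Y_J=\sum_{t\in J}y_t$ for a set $J$ of steps, and
$Y=\sum_ty_t$. The total spending is $Z=(S+1)Y$, which we may assume is positive.

Let $t^*$ be the last step reached whose history is blocked. No later step has
$y_t>0$, so we ignore later steps. Call a window \emph{spoiled} if a mistake occurs
between two of its steps, before step $t^*$.

\begin{lemma}\label{lem:spoiled}
At most $S\log_2(TQ)$ windows are spoiled, and every window containing a spoiled
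window is spoiled. In an unspoiled window, all levels of the same class have the
same target, up to step $t^*$.
\end{lemma}

\begin{proof}
Each mistake at least halves $N$. Initially $N<TQ$, and $N(\sigma_{t^*})\ge1$. So at
most $\log_2(TQ)$ mistakes precede $t^*$. Each spoils at most one window of each
positive scale. The second claim follows from the definition.

In an unspoiled window, the forecast is constant and correct up to step $t^*$. Take
two levels of the same class. The candidates of the later level form a nonempty
subset of those of the earlier one. The earlier target stays at least as long as
any of them, so it is still a candidate and is chosen again.
\end{proof}

\begin{lemma}\label{lem:spend}
$\displaystyle \ln\frac{Z}{4e\cdot\opt}\le
2\delta+\frac{\ln\big(hS\log_2(TQ)\big)}{S+1}.$
\end{lemma}

\begin{proof}
Let $x^*$ be optimal. Let $x^t$ be the algorithm's solution at the end of step $t$,
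or at the end of the input if that comes first. If $y_t>0$, then $\phi_t(x^t)=b_r$
for a batch $r$ that has begun. Lemma~\ref{lem:rows} then gives
$\ln(\phi_t(x^*)/\phi_t(x^t))\ge-2\delta$. Multiplying by $(S+1)y_t$ and summing,
\begin{equation}\label{eq:start}
-2\delta Z\le\sum_G D_G,\qquad\text{where }
D_G=\sum_{t\in G}y_t\ln\frac{x^*(A_{t,i})}{x^t(A_{t,i})}
\text{ for a window $G$ of scale $i$.}
\end{equation}

Fix $G$, and let $O_G$ be the cost of $x^*$ on the variables of $G$. Let $X_k$ be the
mass of $x^*$ on those variables of $G$ with price at least $2^k$. Summing a
geometric series for each variable gives
\begin{equation}\label{eq:classes}
\sum_{k\in\mathbb{Z}}2^{k+1}X_k\le4O_G .
\end{equation}
Let $J\subseteq G$ be a set of steps with a common class $k$ and a common target in
$G$. For $t\in J$,
\[
x^*(A_{t,i})\le X_k\qquad\text{and}\qquad
x^t(A_{t,i})\ge2^{-(k+1)}\sum_{s\in J,\,s\le t}y_s .
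\]
Moreover,
$\sum_{t\in J}y_t\ln\big(\sum_{s\in J,\,s\le t}y_s\big)\ge\int_0^{Y_J}\ln y\,dy
=Y_J\ln(Y_J/e)$. So the steps of $J$ contribute to $D_G$ at most
\begin{equation}\label{eq:run}
Y_J\ln\frac{e\,2^{k+1}X_k}{Y_J}.
\end{equation}

If $G$ is unspoiled, Lemma~\ref{lem:spoiled} lets us use one set $J$ for each class.
By \eqref{eq:classes}, \eqref{eq:run} and the log-sum inequality,
\[
D_G\le Y_G\ln\frac{4eO_G}{Y_G}.
\]
If $G$ is spoiled, we use one set $J$ for each level, and the bound
$2^{k+1}X_k\le4O_G$. This gives
\[
D_G\le Y_G\ln\frac{4eO_G}{Y_G}
+\Big[\,Y_G\ln Y_G-\sum_{J\text{ level of }G}Y_J\ln Y_J\Big].
\]

The bracketed terms telescope. Indeed, if there are spoiled windows, they form a
subtree of the tree of windows that contains its root. Their unspoiled levels form
a partition $\mathcal{J}$ of the steps, with $|\mathcal{J}|\le hS\log_2(TQ)$. The
brackets sum to
\[
Y\ln Y-\sum_{J\in\mathcal{J}}Y_J\ln Y_J\le Y\ln|\mathcal{J}| .
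\]
Finally, $\sum_GY_G=Z$ and $\sum_GO_G=\opt$. Applying the log-sum inequality to the
remaining terms in \eqref{eq:start}, we obtain
\[
-2\delta Z\le Z\ln\frac{4e\cdot\opt}{Z}+Y\ln\big(hS\log_2(TQ)\big).
\]
Dividing by $Z=(S+1)Y$ proves the lemma.
\end{proof}

We have $\ln(hS\log_2(TQ))=O_p(\ln h)$ and $S\ge\ln^2h$, so the last term in
Lemma~\ref{lem:spend} tends to $0$. The competitive ratio is therefore at most
$1+\delta+4e^{1+2\delta+o(1)}$, which is less than $12$ for large $h$.

\paragraph{A convex objective.}
Give each ordinary variable of a window $G$ the weight $|G|/((S+1)T)$. The
\emph{load} $L_j(x)$ of machine $j$ is the weighted sum of its ordinary variables
over all stages. Let
\[
g(x)=\sum_{j=1}^ML_j(x)^p+\frac1{2MT}
\Big(\sum_{\text{anchors}}(z_G/\eta)^p+\sum_{\text{pools}}\psi(w)\Big).
\]
This function has the form $\|Bx\|_p^p$ with $B\ge0$.

\begin{lemma}\label{lem:convex}
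Every complete input has a solution with $g\le2e^p$. For large $h$, every online
algorithm has $g\ge(ph/4)^p$ on some complete input.
\end{lemma}

\begin{proof}
Offline, buy the floors. There are at most $2MT$ anchors and pools, so they
contribute at most $1$ to $g$. In each stage, use the machine that is deactivated
after it. On that machine, buy one unit of the ordinary variable of each step, and
one unit of the final leaf of each larger window. Then $\phi_t\ge1$ for all $t$,
and every machine has load $1$. Hence $g\le M+1\le2e^p$.

Now fix an online algorithm. We may assume that $g\le(ph)^p$ on every complete
input. Then $z_G\le\eta F$ and $\psi(w)\le F^p$ at all times. By the choice of
$\eta$ and $Q$ and by Lemma~\ref{lem:pool}(b), anchors and pools contribute at most
$1/(4h)$ to each $x(A_{t,i})$. Let $v_{t,i}$ be the mass on the ordinary variables
of $A_{t,i}$ at the end of step $t$. Row \eqref{eq:rows} with $\pi=\pi^*$ and
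right-hand side $1$ gives, for large $h$,
\begin{equation}\label{eq:mass}
\frac1{S+1}\Big(v_{t,0}+h\sum_{i=1}^Sv_{t,i}\Big)
\ge h^{S/(S+1)}-\frac14\ge\frac h2 .
\end{equation}

Choose all bits and deactivations uniformly and independently. Consider a window
$G$ of scale $i\ge1$. At the end of a level, the mass below the pointer on active
machines is at least $v_{t,i}$ for each of the $|G|/h$ steps $t$ of that level. The
next bit leaves half of this mass behind in expectation, and the sets left behind
are disjoint. So the expected ordinary mass of $G$ on active machines is at least
$\frac h{2|G|}\sum_{t\in G}\E[v_{t,i}]$. Summing with the weights and using
\eqref{eq:mass}, the expected load that a stage has put on its active machines by
its end is at least
\[
\frac1{(S+1)T}\sum_{t=1}^T
\E\Big[v_{t,0}+\frac h2\sum_{i=1}^Sv_{t,i}\Big]\ge\frac h4 .
\]
Given everything up to the end of stage $m$, the machine in $I_1$ is uniform in
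$I_m$. Its expected final load is thus at least
$\frac h4\sum_{m=1}^M\frac1m\ge\frac{ph}4$. Some complete input attains this load.
\end{proof}

So $\cP$ is $\frac{ph}{8e}$-hard for $g/(2e^p)$. Since $h\ge\frac13\log_2d$ and
$24e<66$, the proof of Theorem~\ref{thm:main} is complete. \qed

\section{The Threshold at Linear Ratio One}\label{sec:threshold}

\subsection{Linear Ratios Close to One}

We add a variable $z$ such that a small increase in $z$ shrinks all other
requirements by a large factor. This absorbs a small competitive ratio almost
entirely, but only part of a large one.

\begin{lemma}\label{lem:dilute}
Let $0<\eps\le1$. Suppose that $\lin(\cP)<\alpha$, that $\cP$ is $R$-hard for $f$,
and that $k=\lfloor\ln R/\ln(2\alpha/\eps^4)\rfloor\ge1$. Then there is a problem
$\cP'$ with one more variable $z$ such that
\[
\lin(\cP')\le1+11\eps\qquad\text{and}\qquad
\ratio(\cP',f+z^p)\ge\tfrac12(1+\eps)^{(k-1)p}.
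\]
The sparsity grows by at most $1$. If $\cP$ is single-row, then $\cP'$ can be taken
single-row. If $\cP$ is free, then $\cP'$ can be taken free.
\end{lemma}

\begin{proof}
Let $\Gamma=\alpha/\eps^3$ and $z_i=(1+\eps)^i$. Replace each row $a\cdot x\ge1$ by
the row $z\ge1$, followed by the rows
\[
\Gamma^i\,a\cdot x+z/z_i\ge1\qquad(i=1,\dots,k).
\]
We call $i$ the \emph{index} of the row. In the single-row case, these rows arrive
separately and in this order. In the free case, they stay in the same request, and
the algorithm handles a request in order of index. If $z\le z_{i-1}$, the row of
index $i$ implies
\begin{equation}\label{eq:forced}
a\cdot x\ge\Gamma^{-i}\frac{\eps}{1+\eps}.
\end{equation}

\emph{Linear objectives.} Scale the prices so that $z$ has price $1$. Simulate an
$\alpha$-competitive algorithm for $\cP$, and let $u$ be its current solution. Once
$z\ge1$ has arrived, maintain $z=z_q$, starting with $q=0$. Rows of index at most
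$q$ are then satisfied. On reaching index $q+1$, test whether
\[
\Gamma^{-(q+1)}\,c\cdot u\le\eps^2z_q .
\]
If so, raise $x$ to $\max\{x,\Gamma^{-(q+1)}u\}$, which satisfies all indices above
$q$. Otherwise increase $q$ by one.

Since $u$ is nondecreasing, all purchases of $x$ made with a given value of $q$ cost
at most $\eps^2z_q$ together. For the final $q$, the total cost is at most
$z_q+\eps^2\sum_{i\le q}z_i\le(1+2\eps)z_q$.

We claim that $\opt\ge z_{q-2}$. For $q\le2$ this follows from $z\ge1$. Otherwise,
let $V$ be the optimum of the simulated input at the last increase of $q$. The
failed test gives $\Gamma^{-q}\alpha V>\eps^2z_{q-1}$. At that time, all rows of
index $q-1$ for the simulated input had arrived. By \eqref{eq:forced}, a feasible
solution with $z\le z_{q-2}$ costs at least
\[
\Gamma^{1-q}\frac{\eps}{1+\eps}V>\frac{\Gamma\eps^3}{\alpha}z_{q-2}=z_{q-2}.
\]
This proves the claim, so the ratio is at most $(1+2\eps)(1+\eps)^2\le1+11\eps$.

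\emph{The convex objective.} The images of the hard inputs have optimum at most $2$,
by taking $z=1$. If an algorithm sets $z>z_{k-1}$ on one of them, we are done.
Otherwise \eqref{eq:forced} shows that $2\Gamma^kx/\eps$ is an online solution for
the hard inputs of $\cP$. On one of them,
\[
f(x)^{1/p}\ge\frac{\eps R}{2\Gamma^k}\ge(2/\eps)^{k-1}\ge(1+\eps)^{k-1},
\]
where we used $R\ge(2\Gamma/\eps)^k$.
\end{proof}

Applying the lemma with $\eps/11$ in place of $\eps$ to Theorems~\ref{thm:main}
and~\ref{thm:free} gives the following.

\begin{corollary}\label{cor:eps}
Fix $p>1$ and $0<\eps\le1/2$. For all large $d$, the following exist, each with
sparsity at most $d$, linear ratio at most $1+\eps$, and an objective $\|Bx\|_p^p$:
\begin{enumerate}
\item a single-row problem with convex ratio
$(\log d)^{\Omega(\eps p/\log(1/\eps))}$;
\item a free problem with convex ratio $(\log d)^{\Omega(\eps p/\log\log\log d)}$.
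\end{enumerate}
Both convex ratios tend to infinity with $d$.
\end{corollary}

\subsection{Linear Ratio Exactly One}

Fix an input, and let $K_t$ be the set of nonnegative vectors that satisfy its first
$t$ requests. The \emph{greedy algorithm} starts at $x^0=0$ and lets $x^t$ minimize
$f$ over $\{x\in K_t:x\ge x^{t-1}\}$. The minimum exists because $f$ is monotone and
continuous and there are finitely many rows.

\begin{theorem}\label{thm:greedy}
If $\lin(\cP)=1$, then the greedy algorithm is $p^p$-competitive on $\cP$ for every
$p$-admissible objective.
\end{theorem}

\begin{proof}
For $c\ge0$, let $V_t(c)=\min_{x\in K_t}c\cdot x$, and let $H_t=V_t-V_{t-1}$. These
functions are continuous and piecewise linear.

We first show that $H_t$ is monotone. For generic $c>0$, the minimizers over
$K_{t-1}$ and $K_t$ are unique, and they equal $\nabla V_{t-1}(c)$ and
$\nabla V_t(c)$. Take online algorithms for $c$ whose ratios tend to $1$. Their
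solutions at times $t-1$ and $t$ converge to these minimizers. Online solutions are
nondecreasing, so $\nabla V_t(c)\ge\nabla V_{t-1}(c)$. Thus $H_t$ has a nonnegative
gradient on every full-dimensional piece, and is monotone.

Next, let $u\in K_{t-1}$ and $c\ge0$, and write $K_t=\{x\ge0:Ax\ge\mathbf1\}$. By
linear programming duality, there is $y\ge0$ with $c':=A^Ty\le c$ and
\[
\min\{c\cdot(x-u):x\in K_t,\ x\ge u\}=y\cdot\mathbf1-c'\cdot u
\le V_t(c')-V_{t-1}(c')\le H_t(c).
\]

Apply this with $u=x^{t-1}$ and $c=\nabla f(x^t)$. By first-order optimality, $x^t$
attains the minimum on the left. Let $\bar x$ be the final solution. Convexity of
$f$ and monotonicity of $H_t$ and $\nabla f$ give
\[
f(x^t)-f(x^{t-1})\le\nabla f(x^t)\cdot(x^t-x^{t-1})
\le H_t(\nabla f(x^t))\le H_t(\nabla f(\bar x)).
\]
Summing over $t$ gives $f(\bar x)\le\nabla f(\bar x)\cdot x^*$ for an optimal $x^*$.
Therefore
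\[
p^pf(x^*)\ge f(px^*)\ge f(\bar x)+\nabla f(\bar x)\cdot(px^*-\bar x)
\ge f(\bar x)+pf(\bar x)-pf(\bar x)=f(\bar x).\qedhere
\]
\end{proof}

The order of this bound is optimal. Replace each stage of Section~\ref{sec:main} by
one row that asks for a unit of load on the active machines. This is a standard
load balancing instance. Its linear ratio is $1$, and the last step of the proof of
Lemma~\ref{lem:convex} shows that its ratio for $\sum_jL_j^p$ is at least
$p^p/(2e^p)$.

\section{Applications}\label{sec:appl}

\paragraph{Learning-augmented covering.}
A learning-augmented algorithm with a fixed advice vector is an ordinary online
algorithm. Its robustness is therefore at least $\ratio(\cP,f)$. By
Corollary~\ref{cor:eps}, no general framework can take $\alpha$-competitive
algorithms for the linear versions of a problem, with $\alpha>1$, and guarantee
robustness bounded in terms of $\alpha$, $p$ and the confidence parameter
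$\lambda$. On the problem of Theorem~\ref{thm:main}, the robustness
$O(p\log(d/\lambda))^p$ of~\cite{GLS24} has the optimal order for constant
$\lambda$, although every linear objective admits ratio $12$.

\paragraph{Mixed covering and packing.}
Take $q$-th roots in Theorem~\ref{thm:main} with $p=q$. Minimizing the $\ell_q$-norm
of several linear costs can require ratio $\Omega(q\log d)$, even when every
positive weighted sum of these costs can be minimized within a factor $12$. So the
factor $\log d$ in mixed covering and packing can arise entirely from combining the
costs.

\section{Conclusion}\label{sec:concl}

The linear ratio of an online covering problem bounds its convex ratio when it
equals $1$, and for no larger value. Already at linear ratio $12$, the convex ratio
can have the full order $\Theta(p\log d)^p$. A general framework for convex covering
therefore needs more from a linear algorithm than its competitive ratio on the given
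problem.

The main remaining case is that of problems that are both free and single-row, where
any rows of a known matrix may arrive in any order. Our constructions do not apply
there, because the adversary can omit the floor rows. Is the convex ratio of such a
problem bounded in terms of $p$ and its linear ratio?

A second question concerns the range between $1$ and $12$. Does linear ratio $1+\eps$
allow convex ratio $\Omega(\log d)^p$, or must the exponent of $\log d$ vanish with
$\eps$, as it does in Corollary~\ref{cor:eps}?

\end{document}
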